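\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fv}{\mathfrak v}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ob}{\mathcal O_h}
\newcommand{\Di}{\mathcal D_h}

\title{How much averaging does a tip sensor need?\\ A sharp observability law for staggered finite-difference models of a cantilevered Mead--Marcus beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\"Ozer and Aydin used an order-reduced finite-difference scheme, which averages neighboring accelerations, to observe a cantilevered Mead--Marcus beam from its tip velocity uniformly in the mesh size $h$. We ask how much of this averaging is needed. On uniform meshes we consider the schemes with staggered shear angles, averaging weight $\theta\in[0,\frac14]$ and tip inertia $\mu h$, where $\frac12(1-\sqrt{1-4\theta})\le\mu\le1$. Their best observability constant is shown to be comparable to
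\[
\frac{h^2}{h^2+(1-4\theta)(\mu-\mu_*)^2}
\]
with an explicit critical inertia $\mu_*$. The comparison constants depend only on the observation time $T>0$, and not on the materials or the number of layers. Hence no averaging is needed. With a diagonal mass matrix and $\mu=\mu_*$, which is $(2-\sqrt2)/4+O(h^2)$ for fixed materials, the observability inequality, the direct inequality and exponential stabilization all hold uniformly, without filtering. This tuning cannot be relaxed beyond $O(h)$. We also treat the energy-conserving form of the \"Ozer--Aydin model, with its own shear term and fixed materials. Lowering its weight by more than $O(h^{2/3})$ rules out uniform observability, while at its original weight the constant in the direct inequality grows at least like $h^{-2}$.
\end{abstract}

\section{Introduction}

A sandwich beam is made of stiff elastic layers bonded to compliant cores. The Mead--Marcus theory \cite{MM,Hansen} keeps only the transverse inertia. For a cantilever of unit length with $m$ cores, the deflection $z$ and the vector $\phi\in\R^m$ of shear angles satisfy
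\begin{equation}\label{pde}
\begin{cases}
\ddot z+z''''-\bB^T\phi'=0,\qquad -\bC\phi''+\bP\phi=-\bB z''', & 0<x<1,\\
z=z'=0,\quad \phi=0, & x=0,\\
z''=z'''-\bB^T\phi=0,\quad \phi'=0, & x=1.
\end{cases}
\end{equation}
Here $\bB\in\R^m$, and $\bC,\bP$ are symmetric positive definite matrices. We put $\tau:=\bB^T\bC^{-1}\bB$. The case $\bB=0$ is the Euler--Bernoulli beam.

The sensor measures $\dot z(1,t)$. For a semi-discretization with mesh size $h=1/n$, conserved energy $E_h$ and tip displacement $z_n$, let $\Ob(T)$ and $\Di(T)$ be the best constants in
\begin{equation}\label{ineq}
\Ob(T)\,E_h\ \le\ \int_0^T|\dot z_n|^2\,dt\ \le\ \Di(T)\,E_h .
\end{equation}
These are the observability inequality and the direct inequality. A family of schemes is \emph{uniformly observable} in time $T$ if $\inf_h\Ob(T)>0$.

Standard finite differences are not uniformly observable in the analogous problems for strings \cite{IZ}, hinged beams \cite{LZ}, clamped beams \cite{CMR} and hinged sandwich beams \cite{AOW}. The classical remedy is to filter the high frequencies. Another remedy is to average the accelerations with the weights $\frac14,\frac12,\frac14$. This is done by mixed finite elements for strings \cite{CM}, by order reduction for the Euler--Bernoulli cantilever \cite{LG1,LG2}, and by a related scheme for the clamped beam \cite{AHO}. \"Ozer and Aydin \cite{OA} applied order reduction to \eqref{pde} with $m=1$. Their uniform estimate is stated for $T>6$, under a condition on the materials that forces $\tau<2/5$.

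For the wave equation, Ayd{\i}n \cite{Aydin} has recently shown that there is little room for choice, within a large class of schemes built from one repeated cell. If the scheme has a band edge, as standard finite differences do, then no fixed linear observation of the last cell is uniform on uniform meshes. If the scheme is uniformly observable on all meshes, then the direct inequality for the standard observation fails by a factor of at least order $h^{-2}$.

The scheme of \cite{OA} differs from the standard one in two of its inertia terms: it averages in the interior, and it has inertia in the boundary equation. We separate the two by using
\[
\theta\ddot z_{j+1}+(1-2\theta)\ddot z_j+\theta\ddot z_{j-1}\quad\text{in the interior},\qquad
h\big[(\mu-\theta)\ddot z_n+\theta\ddot z_{n-1}\big]\quad\text{at the tip}.
\]
Standard finite differences have $(\theta,\mu)=(0,0)$ or $(0,\frac12)$, and order reduction has $(\frac14,\frac12)$. We place the shear angles at the midpoints of the mesh. Our main result, Theorem \ref{main}, is that throughout the range \eqref{adm} below,
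\begin{equation}\label{law}
\Ob(T)\asymp_T\frac{h^2}{h^2+(1-4\theta)(\mu-\mu_*)^2},\qquad
\mu_*=\frac12\Big(1-\frac{1-4\theta}{\sqrt{2-4\theta}}\Big)+O(\tau h^2).
\end{equation}
This holds for every $T>0$, every $n\ge2$ and all materials. It has two consequences.
\begin{itemize}
\item If the tip inertia is kept at $\mu=\frac12$, the weight $\frac14$ can be lowered by $O(h^{2/3})$ and no further.
\item If the tip inertia is tuned to within $O(h)$ of $\mu_*$, the averaging can be removed altogether. The resulting scheme has a diagonal mass matrix, satisfies \emph{both} inequalities in \eqref{ineq} uniformly, and is uniformly stabilized by tip feedback (Theorem \ref{explicit}). So the alternative found in \cite{Aydin} does not extend to beams.
\end{itemize}
To our knowledge, neither the critical inertia nor the law \eqref{law} was known, even for $\bB=0$.

In \cite{OA} the shear angles sit at the nodes, so for $\bB\ne0$ that scheme is not a member of our family. Theorem \ref{orfd} shows that the $h^{2/3}$ barrier applies to its energy-conserving form as well. It also shows that at $\theta=\frac14$ this model has frequencies of order at least $h^{-3}$, and $\Di(T)$ of order at least $h^{-2}$. For fixed materials, the corresponding bounds for the tuned diagonal scheme are $O(h^{-2})$ and $O(1)$.

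The origin of $\mu_*$ is easy to see for $\bB=0$ and $\theta=0$. The top of the band is the frequency $4/h^2$. At this frequency the sequence $z_{n-i}=(-1)^i+(3-2\sqrt2)^i$ solves the interior equations and has zero bending moment at the tip. It satisfies the remaining boundary equation exactly when $\mu=(2-\sqrt2)/4$. In the language of scattering theory for Jacobi matrices, the free end then has a threshold resonance. The proof below uses a partial fraction expansion in place of the discrete multipliers of \cite{OA}. Its last step, an Ingham--Haraux inequality for a spectrum whose gaps are small only near its two ends, is in the spirit of \cite{LZ}.

Throughout, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ involve absolute constants in the proofs, unless a dependence is shown by a subscript.

\section{Semi-discretization in Space and the Discretized Energy}

Let $n\ge2$, $h=1/n$ and $\delta_xv_j:=(v_{j+1/2}-v_{j-1/2})/h$. The schemes under study are
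\begin{equation}\label{scheme}
\begin{cases}
\theta\ddot z_{j+1}+(1-2\theta)\ddot z_j+\theta\ddot z_{j-1}+\delta_x^4z_j-\bB^T\delta_x\phi_j=0, & 1\le j\le n-1,\\
-\bC\delta_x^2\phi_{j+\frac12}+\bP\phi_{j+\frac12}+\bB\,\delta_x^3z_{j+\frac12}=0, & 0\le j\le n-1,\\
h\big[(\mu-\theta)\ddot z_n+\theta\ddot z_{n-1}\big]-\delta_x^3z_{n-\frac12}+\bB^T\phi_{n-\frac12}=0,\\
z_{-1}=z_0=0,\quad \delta_x^2z_n=0,\quad \phi_{-\frac12}=0,\quad \phi_{n+\frac12}=\phi_{n-\frac12}.
\end{cases}
\end{equation}
Like the scheme of \cite{OA}, they are formally consistent with \eqref{pde} to first order. We always assume
\begin{equation}\label{adm}
\eps:=1-4\theta\in[0,1],\qquad \tfrac12(1-\sqrt\eps)\le\mu\le1 .
\end{equation}

Let $Z:=\{(z_0,\dots,z_n):z_0=0\}$. A quadratic form and its bilinear form are denoted by the same letter. The mass form on $Z$ is
\begin{equation}\label{mass}
\fm(z):=\sum_{j=1}^{n-1}z_j^2+\mu z_n^2-\theta\sum_{j=0}^{n-1}(z_{j+1}-z_j)^2=[z]^2+(\mu-\tfrac12)z_n^2,
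\end{equation}
where, for any sequence $u_0,\dots,u_n$,
\begin{equation}\label{semi}
[u]^2:=\sum_{j=0}^{n-1}\Big\{\Big(\frac{u_{j+1}+u_j}2\Big)^2+\eps\Big(\frac{u_{j+1}-u_j}2\Big)^2\Big\},
\qquad \frac\eps2\sum_{j=0}^nu_j^2\le[u]^2\le n\max_ju_j^2 .
\end{equation}
The lower bound on $\mu$ in \eqref{adm} is explained by the identity
\[
\fm(z)=\sum_{j=0}^{n-1}\Big(\frac{1-\sqrt\eps}2z_{j+1}+\frac{1+\sqrt\eps}2z_j\Big)^2+\Big(\mu-\frac{1-\sqrt\eps}2\Big)z_n^2 .
\]
It shows that $\fm$ is positive definite, except for $(\theta,\mu)=(0,0)$, when its kernel has dimension one.

Let $e_0,\dots,e_{n-1}$ be the standard basis of $\R^n$, and let $\one$ be their sum. Define $(Dy)_j:=y_j-y_{j-1}$ with $y_{-1}=0$, and $\Delta:=DD^T$. Thus $(\Delta w)_j=2w_j-w_{j-1}-w_{j+1}$ with $w_{-1}=w_0$ and $w_n=0$. In particular $\Delta\one=e_{n-1}$. Put
\[
\ell:=n+\tfrac12,\qquad \kappa_i:=\frac{(i-\frac12)\pi}{\ell},\qquad S_i:=\sin\frac{\kappa_i}2,\qquad c_i:=\cos\frac{\kappa_i}2=\sin\frac{(n+1-i)\pi}{2\ell}
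\]
for $1\le i\le n$. Then $S_i\asymp ih$ and $c_i\asymp(n+1-i)h$. The eigenvalues of $\Delta$ are $s_i=4S_i^2$, with orthonormal eigenvectors $\psi_i(j)=\sqrt{2/\ell}\,\cos\kappa_i(j+\frac12)$. These satisfy
\begin{equation}\label{coef}
\langle e_0,\psi_i\rangle=\sqrt{2/\ell}\;c_i,\qquad \langle\one,\psi_i\rangle=(-1)^{i-1}\sqrt{2/\ell}\;\frac{c_i}{2S_i}.
\end{equation}

The materials enter only through the functions
\begin{equation}\label{F}
F(s):=1+h^2\bB^T(s\bC+h^2\bP)^{-1}\bB=1+\sum_{i=1}^M\frac{\tau_i}{s+\rho_i},\qquad \Lambda(s):=s^2F(s).
\end{equation}
The second expression for $F$ follows by diagonalizing $\bC$ and $\bP$ simultaneously. Here $0\le M\le m$, the $\rho_i>0$ are distinct, $\tau_i>0$ and $\sum\tau_i=\tau h^2$. On $s>0$, the function $F$ is nonincreasing and $sF(s)$ is increasing. For $z\in Z$ we write
\[
\bar z:=(z_0,\dots,z_{n-1}),\qquad w:=\bar z-z_n\one,\qquad \fk(z):=\langle\Lambda(\Delta)w,w\rangle .
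\]
The form $\fk$ is positive definite on $Z$.

\begin{lemma}\label{weak}
After elimination of $\phi$, the system \eqref{scheme} is equivalent to $\fm(\ddot z,\zeta)+h^{-4}\fk(z,\zeta)=0$ for all $\zeta\in Z$. It conserves the energy
\[
E_h:=\frac h2\fm(\dot z)+\frac h2\sum_{j=0}^{n-1}\Big\{(\delta_x^2z_j)^2+\bB^T\phi_{j+\frac12}\,\delta_xz_{j+\frac12}\Big\}=\frac h2\big[\fm(\dot z)+h^{-4}\fk(z)\big].
\]
\end{lemma}

\begin{proof}
Let $y_j:=z_{j+1}-z_j$, so that $y=-D^Tw$. Both $y$ and $\phi$ satisfy the boundary conditions of the matrix $\Delta':=D^TD$. Put $V_j:=\bB^T\phi_{j+1/2}-\delta_x^3z_{j+1/2}$. Solving the second equation of \eqref{scheme} in an eigenbasis of $\Delta'$ gives $V=h^{-3}\Delta'F(\Delta')y$. Multiply the first equation by $\zeta_j$ and the third by $\zeta_n/h$, and sum by parts. The result is
\[
\fm(\ddot z,\zeta)+h^{-1}\sum_{j=0}^{n-1}V_j(\zeta_{j+1}-\zeta_j)=0 .
\]
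Since $D\Delta'F(\Delta')D^T=\Lambda(\Delta)$, this is the stated weak form. The same identity and $\langle\Delta'y,y\rangle=h^4\sum_{j=0}^{n-1}(\delta_x^2z_j)^2$ show that the two expressions for $E_h$ agree. Conservation follows by taking $\zeta=\dot z$.
\end{proof}

An \emph{eigenvector} is a nonzero $z\in Z$ with $\fk(z,\cdot)=\lambda\fm(z,\cdot)$. The eigenvalues are $\lambda_1\le\dots\le\lambda_n$, and the frequencies are $\omega_k=h^{-2}\sqrt{\lambda_k}$. For $(\theta,\mu)=(0,0)$ we have $\lambda_n=\infty$. The solutions then involve only the first $n-1$ modes, and the last one is omitted everywhere below.

The \emph{modal mass} of an eigenvector is
\[
I(z):=h\,\fm(z)/z_n^2\in(0,\infty].
\]
Testing \eqref{ineq} with the solutions $\sin(\omega t)z$ and $\cos(\omega t)z$ gives
\begin{equation}\label{onemode}
\Ob(T)\le2T/I(z),\qquad \Di(T)\ge T/I(z).
\end{equation}

\section{The Critical Tip Inertia}

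We parametrize $\lambda\in(0,\infty)$ by $\sigma\in(0,1/\theta)$ through the increasing bijection $\lambda(\sigma):=\Lambda(\sigma)/(1-\theta\sigma)$. With $L(s):=\Lambda(s)/\Lambda(4)$, define
\begin{equation}\label{Q}
Q_\sigma(s):=\theta s+\frac{\Lambda(s)}{\lambda(\sigma)}=\theta s+(1-\theta\sigma)\frac{L(s)}{L(\sigma)} .
\end{equation}
The last expression also defines $Q_4(s)=s/4$ when $\theta=\frac14$. We have $Q_\sigma(\sigma)=1$. On $s>0$, the quotient $Q_\sigma(s)/s$ is nondecreasing and $Q_\sigma(s)/s^2$ is nonincreasing. Hence
\begin{equation}\label{between}
Q_\sigma(s)\text{ lies between }s/\sigma\text{ and }(s/\sigma)^2 .
\end{equation}
Likewise, $L(s)$ lies between $s/4$ and $(s/4)^2$. The \emph{critical inertia} is
\begin{equation}\label{mustar}
\mu_*:=\frac1{2\pi}\int_0^\pi\cot^2\frac\kappa2\;\frac{Q_4(4\sin^2\frac\kappa2)}{1-Q_4(4\sin^2\frac\kappa2)}\,d\kappa .
\end{equation}

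\begin{lemma}\label{value}
Let $\mu_0(\eps):=\frac12\big(1-\eps/\sqrt{1+\eps}\big)$. Then
\[
\mu_0(\eps)\le\mu_*\le\min\big\{\tfrac12,\ \mu_0(\eps)+\tfrac18\tau h^2\big\}.
\]
In particular, $\mu=\mu_*$ is positive and satisfies \eqref{adm}.
\end{lemma}

\begin{proof}
Write $S=\sin\frac\kappa2$, $c=\cos\frac\kappa2$, $s=4S^2$ and $r=\min\{1,\tau h^2/4\}$. By \eqref{F},
\[
1\le\frac{F(s)}{F(4)}\le\min\Big\{\frac4s,\ 1+\tau h^2\frac{4-s}{4s}\Big\}=1+r\frac{c^2}{S^2}.
\]
Therefore $S^2(1-\eps c^2)\le Q_4(s)\le S^2(1-\eps(1-r)c^2)$. If $Q_4$ is replaced by $S^2(1-ec^2)$ with $e\in[0,1]$, the integrand in \eqref{mustar} becomes $1-e/(1+eS^2)$, and the right side of \eqref{mustar} becomes $\mu_0(e)$. So $\mu_0(\eps)\le\mu_*\le\mu_0(\eps(1-r))$. It remains to note that $\mu_0\le\frac12$ and $|\mu_0'|\le\frac12$.
\end{proof}

The next lemma is the reason why no constant depends on the materials.

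\begin{lemma}\label{pf}
Let $0<\sigma<1/\theta$ and $Q=Q_\sigma$. Put $a:=1/(\sigma Q'(\sigma))$. There are positive numbers $b_r,q_r$, $1\le r\le M+1$, such that
\begin{equation}\label{pfe}
\frac{Q(s)}{s(Q(s)-1)}=a\Big(\frac1{s-\sigma}+\sum_r\frac{b_r}{s+q_r}\Big),\qquad
\frac1{Q(s)-1}=a\Big(\frac\sigma{s-\sigma}-\sum_r\frac{b_rq_r}{s+q_r}\Big),
\end{equation}
and
\begin{equation}\label{rules}
a\Big(1+\sum b_r\Big)=1,\quad \sum b_rq_r=\sigma,\quad \sum\frac{b_r}{q_r}\le\frac1\sigma,\quad \sum b_r\le1,\quad \frac12\le a\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The points $-\rho_i$ divide the negative axis into $M+1$ intervals. On each of them the function
\[
(Q(s)-1)/s^2=F(s)/\lambda+\theta/s-1/s^2
\]
has a negative derivative, is positive near the left end, and tends to $-\infty$ at the right end. This gives $M+1$ zeros $-q_r$ of $Q-1$, with $Q'(-q_r)<0$. Together with $\sigma$ these are all the zeros, because the numerator of $Q-1$ has degree $M+2$.

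Both left sides in \eqref{pfe} vanish at infinity and have poles only at these zeros. Computing residues gives \eqref{pfe}, with $ab_r=-1/(q_rQ'(-q_r))>0$. The first two relations in \eqref{rules} come from the coefficients of $1/s$ at infinity. The third comes from the first identity of \eqref{pfe} at $s=0$, where the left side equals $-\theta$. The fourth then follows by the Cauchy--Schwarz inequality, and the fifth from the first and the fourth.
\end{proof}

Let $R_q:=(\Delta+q)^{-1}$ with $q=4\sinh^2\frac\eta2$. Substitution in the difference equation gives
\begin{equation}\label{green}
(R_q)_{j,n-1}=\frac{\cosh\eta(j+\frac12)}{\cosh\eta\ell},\qquad
(R_q)_{j,0}=\frac{\sinh\eta(n-j)}{2\sinh\frac\eta2\,\cosh\eta\ell}.
\end{equation}
It follows that $\langle R_qe_{n-1},\one\rangle=(R_q)_{00}\le\min\{q^{-1/2},q^{-1}\}$ for $q>0$. The Chebyshev expansion $\cosh\eta\ell/\cosh\frac\eta2=\sum_{k=0}^n\binom{n+k}{2k}q^k$, cut after three terms, yields
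\[
\frac1{q\,(R_q)_{0,n-1}}\ge\binom{n+1}2+2\binom{n+2}4^{1/2}\ge\frac56n(n+1)\ge\frac45\ell^2 .
\]
By \eqref{rules} and the Cauchy--Schwarz inequality, the following positive numbers therefore satisfy
\begin{equation}\label{XYW}
\begin{gathered}
X:=\sum b_r(R_{q_r})_{0,n-1}\le\frac5{4\ell^2\sigma},\qquad
Y:=\sum b_rq_r(R_{q_r})_{00}\le\min\{1,\sqrt\sigma\},\\
W:=\sum b_r(R_{q_r})_{00}\le\sigma^{-1/2}.
\end{gathered}
\end{equation}
Finally, define
\begin{equation}\label{nuGamma}
\nu(\sigma):=a\big(\tfrac12-W\big),\qquad\text{and for }\sigma\ge4,\quad
\Gamma(\sigma):=\frac1{2\ell}\sum_{i=1}^n\frac{c_i^2}{S_i^2}\,\frac{Q_\sigma(s_i)}{1-Q_\sigma(s_i)} .
\end{equation}

\begin{lemma}\label{nu}
For $0<\sigma<4$ we have $|\nu(\sigma)-\mu_*|\lesssim h+(4-\sigma)/\sqrt\sigma$. Moreover, $\Gamma(4)=\mu_*+O(h)$.
\end{lemma}

\begin{proof}
For $\sigma\le2$ the first claim follows from \eqref{XYW}. For $2\le\sigma\le4$, write
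\[
\Psi_\sigma(s):=\frac{Q_\sigma(s)}{s(Q_\sigma(s)-1)}-\frac a{s-\sigma},\qquad
\nu(\sigma)=\frac a2-\langle\Psi_\sigma(\Delta)e_0,e_0\rangle .
\]
These formulas extend to $\sigma=4$, $\theta=\frac14$, where $a=1$ and $\Psi_4=0$. We claim that $a$ and $\Psi_\sigma(s)$ are Lipschitz in $\sigma\in[2,4]$ with an absolute constant, for all $s\in(0,4]$.

By \eqref{F}, $s^k|F^{(k)}(s)|\le k!\,F(s)$. Hence, by \eqref{Q}, the derivatives of $Q_\sigma(s)$ in $(s,\sigma)$ up to order three are $O(1)$ on $[1,4]\times[2,4]$. On this rectangle $Q_\sigma'(s)\ge Q_\sigma(s)/s\ge Q_\sigma(1)\ge\frac1{16}$. So the divided difference $H:=(Q_\sigma(s)-1)/(s-\sigma)$ is at least $\frac1{16}$, and $U(s,\sigma):=Q_\sigma(s)/(sH)$ has bounded derivatives up to order two. Since
\[
a=U(\sigma,\sigma),\qquad \Psi_\sigma(s)=\frac{U(s,\sigma)-U(\sigma,\sigma)}{s-\sigma},
\]
the claim holds for $s\ge1$. For $s<1$ it follows from the definition of $\Psi_\sigma$. Indeed, then $Q_\sigma(s)\le\frac12$ and $|s-\sigma|\ge1$, while $Q_\sigma(s)/s$ and its $\sigma$-derivative are bounded. Thus $|\nu(\sigma)-\nu(4)|\lesssim4-\sigma$.

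The function $\Phi(\kappa):=\cos^2\frac\kappa2\,\Psi_4(4\sin^2\frac\kappa2)$ is nonincreasing on $[0,\pi]$ with values in $[0,\frac14]$, by Lemma \ref{pf}. The integrand in \eqref{mustar} equals $a-4\Phi(\kappa)$. Using \eqref{coef}, we obtain
\[
\mu_*=\frac a2-\frac2\pi\int_0^\pi\Phi\,d\kappa,\qquad
\nu(4)=\frac a2-\frac2\ell\sum_{i=1}^n\Phi(\kappa_i),\qquad
\Gamma(4)=\nu(4)-\frac a{4\ell}.
\]
The sum is a Riemann sum of a bounded monotone function, so the three numbers differ by $O(h)$.
\end{proof}

\section{Tip Values of the Eigenvectors and the Spectral Gap}

The restriction of $(\fk,\fm)$ to $\{z\in Z:z_n=0\}$ is called the \emph{pinned} problem. Its eigenvalues $\lambda^p_1\le\dots\le\lambda^p_{n-1}$ do not depend on $\mu$. Let $\sigma_k$ and $\sigma_k^p$ be the parameters of $\lambda_k$ and $\lambda_k^p$. Since $\sum(z_{j+1}-z_j)^2=\langle\Delta w,w\rangle$, we have
\begin{equation}\label{pencil}
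\fk(z)/\lambda(\sigma)-\fm(z)=\langle Q_\sigma(\Delta)w,w\rangle-|\bar z|^2-\mu z_n^2 .
\end{equation}

\begin{lemma}\label{inter}
We have $\sigma_1\ge s_1$. For $1\le k\le n-1$, we have $\sigma_k\le\sigma_k^p\le\sigma_{k+1}$ and $s_k\le\sigma_k^p\le s_{k+1}$.
\end{lemma}

\begin{proof}
The pinned problem is a restriction of the original one to a hyperplane. It is also the restriction of the pair $(\Lambda(\Delta),\,1-\theta\Delta)$ on $\R^n$, whose eigenvalues are $\lambda(s_i)$, to the hyperplane $w_0=0$. Both chains of inequalities follow from the min--max principle. For $\sigma=s_1$, \eqref{between} and $D^TD\ge s_1$ give
\[
\langle Q_\sigma(\Delta)w,w\rangle\ge s_1^{-1}\sum_{j=0}^{n-1}(z_{j+1}-z_j)^2\ge\sum_{j=1}^nz_j^2 .
\]
As $\mu\le1$, the form \eqref{pencil} is nonnegative, and so $\sigma_1\ge s_1$.
\end{proof}

We now split a mode into a solution of a second-order recurrence and a bounded remainder. The lemma applies to eigenvectors, for which $f=0$, and to pinned eigenvectors, for which $z_n=0$.

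\begin{lemma}\label{split}
Let $\lambda=\lambda(\sigma)$, $z\in Z$ and $f\in\R$ satisfy
\begin{equation}\label{forced}
\fk(z,\zeta)-\lambda\fm(z,\zeta)=\lambda f\zeta_n\qquad(\zeta\in Z).
\end{equation}
Then there are real numbers $\gamma$ and $u_{-1},\dots,u_n$ such that
\begin{gather}
2u_j-u_{j-1}-u_{j+1}=\sigma u_j\quad(0\le j<n),\qquad u_n=z_n,\qquad u_{-1}-u_0=\sigma\gamma,\label{rec}\\
u_0+Xz_n-Y\gamma=0,\qquad \frac{u_{n-1}-u_n}\sigma+\Big(W+\frac\mu a\Big)z_n+X\gamma=-\frac fa,\label{ends}\\
|z_j-au_j|\le|z_n|+Y|\gamma|\qquad(0\le j\le n).\label{rem}
\end{gather}
\end{lemma}

\begin{proof}
Write $Q=Q_\sigma$ and polarize \eqref{pencil}. Testing first with $\zeta_n=0$ and then with arbitrary $\zeta$, we find a number $\gamma$ such that
\begin{equation}\label{EL}
Q(\Delta)w=\bar z+\gamma e_0,\qquad \langle\bar z,\one\rangle+\gamma+\mu z_n=-f .
\end{equation}
The first relation reads $(Q(\Delta)-1)\bar z=z_nQ(\Delta)\Delta^{-1}e_{n-1}+\gamma e_0$. The function $(s-\sigma)/(Q(s)-1)$ is continuous on $s>0$. Evaluate it at $\Delta$ and apply the resulting matrix to both sides. By \eqref{pfe}, we get $\bar z=a(u+v)$, where
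\begin{equation}\label{uv}
v:=\sum b_rR_{q_r}(z_ne_{n-1}-\gamma q_re_0),\qquad (\Delta-\sigma)u=z_ne_{n-1}+\sigma\gamma e_0 .
\end{equation}
Setting $u_n:=z_n$ and $u_{-1}:=u_0+\sigma\gamma$ gives \eqref{rec}. The condition $z_0=0$ is the first equation in \eqref{ends}. By \eqref{green}, $|v_j|\le|z_n|+Y|\gamma|$. This proves \eqref{rem} for $j<n$, and the case $j=n$ is clear.

Summing the recurrence gives $\langle u,\one\rangle=(u_{n-1}-u_n)/\sigma-\gamma$. From $qR_q\one=\one-R_qe_{n-1}$ we get $\langle v,\one\rangle=Wz_n+X\gamma-\gamma\sum b_r$. Insert both in the second relation of \eqref{EL} and use $a(1+\sum b_r)=1$. This gives the second equation in \eqref{ends}.
\end{proof}

Call $\sigma$ \emph{regular} if $\sigma=4\sin^2\frac\kappa2$ with $\frac\pi{2\ell}\le\kappa\le\pi-\frac\pi{2\ell}$. In this case we write $S=\sin\frac\kappa2$ and $c=\cos\frac\kappa2$, and we have $S,c\gtrsim h$. By Lemma \ref{inter}, all the $\sigma_k^p$ and $\sigma_1,\dots,\sigma_{n-1}$ are regular. The last parameter $\sigma_n$ is either regular or larger than $\bar\sigma:=4\cos^2\frac\pi{4\ell}$. From now on,
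\[
\beta:=\mu-\mu_*\in[-1,1].
\]

\begin{lemma}\label{tip}
Every eigenvector has $z_n\ne0$. Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] An eigenvector with regular $\sigma$ satisfies
\[
1+I(z)\asymp1+\eps\beta^2/c^2,\qquad \max_{1\le j<n}|z_{j+1}-z_{j-1}|\lesssim|z_n| .
\]
\item[(ii)] An eigenvector with $\sigma>\bar\sigma$ satisfies $I(z)\lesssim1$.
\item[(iii)] For a pinned eigenvector, the number $f$ in \eqref{forced} satisfies $f^2\gtrsim h\,(c/S)^2\,\fm(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be regular. The solution of \eqref{rec} is a sinusoid, which we write in two ways:
\[
u_j=p_0\cos\kappa(j+\tfrac12)-p\sin\kappa(j+\tfrac12)=z_n\cos\kappa(n-j)+g\sin\kappa(n-j).
\]
Its amplitude is $A=(p_0^2+p^2)^{1/2}=(z_n^2+g^2)^{1/2}$, and $\gamma=p/(2S)$. With
\[
\chi:=\frac Xc,\qquad \alpha:=\frac{2S}{ac}\big(\mu-\nu(\sigma)\big),
\]
the equations \eqref{ends} become
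\begin{equation}\label{ends2}
\Big(S+\frac Y{2S}\Big)p=c\,(p_0+\chi z_n),\qquad g+\alpha z_n+\chi p=-\frac{2S}{ac}f .
\end{equation}
The function $S^2c=c-c^3$ is concave in $c$, so its minimum over the regular range is attained at an endpoint. Since $\ell\ge\frac52$,
\[
\ell^2S^2c\ge\ell^2\sin^2\frac\pi{4\ell}\cos\frac\pi{4\ell}\ge\frac{25}4\sin^2\frac\pi{10}\cos\frac\pi{10}>\frac12 .
\]
Hence $\chi\le\frac58$ by \eqref{XYW}. The first equation of \eqref{ends2} gives $S|p|\le2cA$. As $|p|\le A$ and $S+c\ge1$, we get $|p|\le3cA$. Also $Y|\gamma|\le|p|$, so \eqref{rem} yields
\begin{equation}\label{rem2}
|z_j-au_j|\le|z_n|+3cA .
\end{equation}

(i) By Lemma \ref{nu}, $\alpha=2S\beta/(ac)+O(1)$. Since $1-S\le c$, this gives $1+|\alpha|\asymp1+|\beta|/c$. For $f=0$, the vector $(z_n,g)$ of length $A$ differs from $z_n(1,-\alpha)$ by at most $\frac58A$. Therefore
\begin{equation}\label{amp}
A\asymp(1+|\beta|/c)\,|z_n| .
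\end{equation}
In particular $cA\lesssim|z_n|$, and \eqref{rem2} gives $z_j=au_j+O(|z_n|)$. Thus $z_n=0$ would force $z=0$. The bound on $z_{j+1}-z_{j-1}$ follows from $|u_{j+1}-u_{j-1}|\le4cA$.

The averages $(u_j+u_{j+1})/2$ have amplitude $cA$, so $[u]^2\le n(c^2+\eps)A^2$. In the other direction, $1/\sin\kappa\le1/\sin\frac\pi{2\ell}\le0.7\,\ell$, and \eqref{semi} gives
\[
[u]^2\ge\frac\eps4\Big(n+1-\frac1{\sin\kappa}\Big)A^2\gtrsim\eps nA^2 .
\]
By \eqref{mass}, the triangle inequality for $[\,\cdot\,]$, and \eqref{amp},
\[
1+I(z)\asymp1+h[u]^2/z_n^2\asymp1+\eps\beta^2/c^2 .
\]

(ii) For $\sigma\ge\bar\sigma>s_n$, let $G:=\sigma(\sigma-\Delta)^{-1}=\sum_{k\ge0}(\Delta/\sigma)^k$. Since $(-1)^{i+j}\Delta_{ij}\ge0$, each $|G_{ij}|$ is nonincreasing in $\sigma$, and $G_{00}\ge1$. The value $\sigma=\bar\sigma$ corresponds to $\eta=\mathrm i n\pi/\ell$ in \eqref{green}, where $|\cosh\eta\ell|=1$. Hence $|G_{j,n-1}|\le4$ and $|G_{j,0}|\le2$ for all $\sigma\ge\bar\sigma$. By \eqref{uv}, $u=-G(z_ne_{n-1}/\sigma+\gamma e_0)$. The first equation of \eqref{ends} becomes
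\[
(G_{00}+Y)\gamma=(X-G_{0,n-1}/\sigma)z_n .
\]
So $|\gamma|\lesssim|z_n|$, then $|u_j|\lesssim|z_n|$, and then $|z_j|\lesssim|z_n|$ by \eqref{rem}. This proves $z_n\neq0$ and $I(z)\lesssim1$.

(iii) Here $A=|g|$, so \eqref{ends2} gives $|f|\gtrsim cA/S$. By \eqref{rem2}, $\fm(z)\lesssim nA^2$.
\end{proof}

The next lemma bounds the modal masses from below.

\begin{lemma}\label{below}
\begin{enumerate}
\item[(i)] An eigenvector with $\sigma\le4+Kh^2$ satisfies $I(z)\gtrsim_K1-\theta\sigma$.
\item[(ii)] If $4<\sigma_n<\infty$, then $\mu<\frac12$ and $1-4/\sigma_n\lesssim(h+|\beta|)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k\le n-1$ be the largest index with $s_k\le\sigma$. For $i\in\{k,k+1\}$, the formula for the $s_i$ gives $|\sigma-s_i|\lesssim_KhS_ic_i$ and $\sigma\asymp_Ks_i$. Thus $\Lambda(s_i)\asymp_K\Lambda(\sigma)$, and $|Q_\sigma(s_i)-1|\lesssim_Khc_i/S_i$ by \eqref{between}. From \eqref{EL} and \eqref{coef},
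\[
(Q_\sigma(s_i)-1)\langle w,\psi_i\rangle=\sqrt{2/\ell}\;c_i\Big((-1)^{i-1}\frac{z_n}{2S_i}+\gamma\Big).
\]
For one of the two indices, the two terms in the bracket do not have opposite signs. For that index $\langle w,\psi_i\rangle^2\gtrsim_Knz_n^2$. The claim follows from $\fm(z)=\fk(z)/\lambda\ge\Lambda(s_i)\langle w,\psi_i\rangle^2/\lambda$.

(ii) Let $\sigma=\sigma_n$ and $Q=Q_\sigma(\Delta)$, so that $Q<1$. By \eqref{pencil}, completion of the square and \eqref{coef},
\[
0=\langle(1-Q)w,w\rangle+2z_n\langle w,\one\rangle+(n+\mu)z_n^2\ge\big(\mu-\Gamma(\sigma)\big)z_n^2 .
\]
Hence $\mu\le\Gamma(\sigma)$. Since $Q_\sigma(s_i)\le S_i^2$, we have $\Gamma(\sigma)\le n/(2\ell)<\frac12$.

Put $d:=1-Q_\sigma(4)$, so that $1-4/\sigma\le d\le1$. Then $Q_4-Q_\sigma=dL$. Moreover $S_i^4\le L(s_i)\le1$ and $1-Q_4(s_i)\le2c_i^2$. It follows that
\[
\Gamma(4)-\Gamma(\sigma)\ge\frac1{4\ell}\sum_{i=1}^n\frac{dS_i^2}{2c_i^2+d}.
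\]
At least $\lfloor\ell\sqrt d/\pi\rfloor$ indices satisfy $c_i\le\sqrt d/2$, and each of them contributes at least $\frac12$ to the sum. Therefore $\sqrt d\lesssim h+\Gamma(4)-\mu\lesssim h+|\beta|$, by Lemma \ref{nu}.
\end{proof}

\begin{lemma}\label{gap}
Under \eqref{adm}, $\omega_1\gtrsim1$ and $\omega_{k+1}-\omega_k\gtrsim\min\{k,n-k\}$ for $1\le k\le n-1$.
\end{lemma}

\begin{proof}
Since $\lambda(\sigma)\ge\sigma^2$, we have $\omega_1\ge h^{-2}s_1\gtrsim1$. For the gap, first take $\mu=\mu_*$. Then every eigenvector $z$ has $I(z)\lesssim1$, by Lemma \ref{tip}. Let $\lambda$ be its eigenvalue. Let $y$ be the $k$th pinned eigenvector, and let $f,S,c$ refer to $y$. Testing each of the two equations with the other vector gives
\[
(\lambda-\lambda_k^p)\,\fm(y,z)=\lambda_k^p\,f\,z_n .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{tip}(iii), $|\lambda/\lambda_k^p-1|\gtrsim hc/S$. As $hc/S\lesssim1$, the same bound holds for $|(\lambda/\lambda_k^p)^{1/2}-1|$. Now $\omega_k^p:=h^{-2}(\lambda_k^p)^{1/2}\ge4S^2/h^2$, and $s_k\le\sigma_k^p\le s_{k+1}$. Hence, for every $j$,
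\begin{equation}\label{sep}
|\omega_j(\mu_*)-\omega_k^p|\gtrsim Sc/h\asymp\min\{k,n-k\}.
\end{equation}
The frequencies are nonincreasing in $\mu$, and $\omega_k^p$ does not depend on $\mu$. By Lemma \ref{inter},
\[
\begin{aligned}
&\omega_k(\mu)\le\omega_k(\mu_*)\le\omega_k^p\le\omega_{k+1}(\mu)&&\text{if }\mu\ge\mu_*,\\
&\omega_k(\mu)\le\omega_k^p\le\omega_{k+1}(\mu_*)\le\omega_{k+1}(\mu)&&\text{if }\mu\le\mu_* .
\end{aligned}
\]
In both cases \eqref{sep} gives the claim.
\end{proof}

Thus the gap stays bounded below even for the standard scheme $(\theta,\mu)=(0,0)$. Any loss of observability comes from the eigenvectors, as it does for the hinged beam \cite{LZ}.

\section{Sharp Observability and Uniform Stabilization as $h\to0$}

We use Ingham's inequality with Haraux's extension \cite{Haraux}; see also \cite[Chapter 4]{KL}.

\begin{lemma}[Ingham--Haraux]\label{IH}
Let $\Omega\subset\R$ be finite, with mutual distances at least $g>0$. Suppose that after at most $N_0$ points are deleted, the mutual distances are at least $4\pi/T$. Then
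\[
\int_0^T\Big|\sum_{\omega\in\Omega}x_\omega e^{\mathrm i\omega t}\Big|^2dt\asymp_{T,g,N_0}\sum_{\omega\in\Omega}|x_\omega|^2\qquad(x_\omega\in\mathbb C).
\]
\end{lemma}

The constants depend on nothing else. Indeed, Haraux's argument restores each deleted point $\omega_0$ by an average over a short interval $(-\eta,\eta)$, with $\eta$ fixed by $T$ and $N_0$. The average multiplies $x_\omega$ by $1-\frac{\sin\eta(\omega-\omega_0)}{\eta(\omega-\omega_0)}$, which is bounded below in terms of $g\eta$.

We can now prove the main theorem.

\begin{theorem}\label{main}
There are an absolute constant $K_0$ and, for every $T>0$, a constant $k_T>0$ with the following property. For all $m$, $\bB$, $\bC$, $\bP$, all $n\ge2$ and all $(\theta,\mu)$ satisfying \eqref{adm}, the scheme \eqref{scheme} satisfies
\[
k_T\,\Theta\le\Ob(T)\le K_0T\,\Theta,\qquad \Theta:=\frac{h^2}{h^2+(1-4\theta)(\mu-\mu_*)^2}.
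\]
\end{theorem}

\begin{proof}
Let $z^k$ be the eigenvectors, normalized by $h\,\fm(z^k)=1$, and put $I_k:=I(z^k)=(z_n^k)^{-2}$. A solution has the form $z=\sum x_k(t)z^k$ with $\ddot x_k+\omega_k^2x_k=0$. Its energy is the sum of the constants $\mathcal E_k=\frac12(\dot x_k^2+\omega_k^2x_k^2)$.

By Lemma \ref{gap}, the set $\{\pm\omega_k\}$ satisfies the hypotheses of Lemma \ref{IH}, with an absolute $g$ and with $N_0$ depending only on $T$. One deletes the indices for which $\min\{k,n-k\}$ is below a threshold depending on $T$. Therefore
\begin{equation}\label{riesz}
\int_0^T|\dot z_n|^2dt\asymp_T\sum_k\mathcal E_k/I_k .
\end{equation}
In view of \eqref{riesz} and \eqref{onemode}, it suffices to prove
\begin{equation}\label{maxI}
\max_kI_k\asymp1+\eps\beta^2/h^2=1/\Theta .
\end{equation}
The upper bound follows from Lemma \ref{tip}(i),(ii), since $c\gtrsim h$. For the lower bound, Lemma \ref{inter} shows that $\sigma_{n-1}$ is regular with $c\asymp h$. So $1+I_{n-1}\asymp1/\Theta$. Finally, Lemmas \ref{inter} and \ref{below}(i) give $I_1\gtrsim1-s_2/4\ge\cos^2\frac{3\pi}{10}$.
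\end{proof}

\begin{corollary}\label{class}
Fix the materials, and let $(\theta,\mu)$ satisfy \eqref{adm}, possibly depending on $h$. The schemes \eqref{scheme} are uniformly observable in some time if and only if they are so in every time, and this happens if and only if
\[
\sqrt\eps\,|\mu-\mu_0(\eps)|/h\quad\text{stays bounded as }h\to0 .
\]
In particular:
\begin{enumerate}
\item[(i)] A fixed pair is uniformly observable exactly when $\theta=\frac14$ or $\mu=\mu_0(1-4\theta)$. For every other fixed pair, $\Ob(T)$ has the exact order $h^2$.
\item[(ii)] For $\theta=0$, the condition is $\mu=(2-\sqrt2)/4+O(h)$.
\item[(iii)] For $\mu=\frac12$, the condition is $\frac14-\theta=O(h^{2/3})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem \ref{main} with Lemma \ref{value}. For (iii), use $\frac12-\mu_0(\eps)\asymp\eps$.
\end{proof}

The \emph{closed loop} with gain $\xi>0$ is obtained by putting $-\xi\dot z_n$ on the right side of the third equation of \eqref{scheme}. Its energy satisfies $\dot E_h=-\xi\dot z_n^2$.

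\begin{theorem}\label{explicit}
Let $\theta=0$, $\frac18\le\mu\le1$ and $|\mu-\mu_*|\le Kh$. Then, for all materials and all $n\ge2$:
\begin{enumerate}
\item[(i)] for every $T>0$, the solutions of \eqref{scheme} satisfy $\int_0^T|\dot z_n|^2dt\asymp_{K,T}E_h$;
\item[(ii)] $\omega_n\lesssim h^{-2}\sqrt{1+\tau h^2}$;
\item[(iii)] there is $r_K>0$, depending only on $K$, such that the closed-loop solutions satisfy
\[
E_h(t)\le2\exp\Big(-\frac{r_K\,\xi\,t}{(1+\xi)^2}\Big)E_h(0),\qquad t\ge0 .
\]
\end{enumerate}
In the opposite direction, for every pair satisfying \eqref{adm} with $\mu>0$, some nonzero closed-loop solution satisfies $E_h(t)\ge(1-K_0\xi\Theta t)E_h(0)$ for all $t\ge0$.
\end{theorem}

\begin{remark}\rm
The choice $\mu=\mu_*$ has $K=0$. The choice $\mu=(2-\sqrt2)/4$ requires no knowledge of the materials, and by Lemma \ref{value} it allows $K=1$ as soon as $\tau h\le8$. The beam simulated in \cite[Section 6]{OA} has $\tau\approx40$ and $h=1/21$. It lies outside the range $\tau<2/5$ of that paper, but it satisfies $\tau h\le8$. The last assertion of the theorem shows that, for a fixed gain, the tuning is also necessary for uniform decay.
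\end{remark}

\begin{proof}
(i) The lower bound is Theorem \ref{main}. By \eqref{riesz}, the upper bound reduces to $I_k\gtrsim_K1$ for all $k$. By Lemma \ref{below}(ii), there are $h_0$ and $K'$, depending only on $K$, such that $\sigma_n\le4+K'h^2$ for $h\le h_0$. Then Lemma \ref{below}(i) applies. For $h>h_0$, simply use $I_k\ge\mu h\ge h_0/8$.

(ii) We have $\fk(z)\le4F(4)\langle\Delta w,w\rangle\le16F(4)\sum_{j=1}^nz_j^2\le128F(4)\,\fm(z)$, and $F(4)\le1+\tau h^2/4$.

(iii) We follow the transfer function argument of Ammari and Tucsnak \cite{AT}. The transfer function from the tip force to the tip velocity is
\[
\mathcal H(p)=\frac12\sum_k\frac1{I_k}\Big(\frac1{p-\mathrm i\omega_k}+\frac1{p+\mathrm i\omega_k}\Big).
\]
Summing the gaps in Lemma \ref{gap} gives $|\omega_k-\omega_j|\gtrsim|k-j|^2$. Let $\operatorname{Re}p\ge1$, and let $\omega_j$ be the frequency nearest to $|\operatorname{Im}p|$. Then $|p\pm\mathrm i\omega_k|\gtrsim1+|k-j|^2$, so $|\mathcal H(p)|\lesssim_K1$. By Plancherel's theorem, the input-output map has norm $\lesssim_K1$ on $L^2(0,1)$.

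Let $z$ be a closed-loop solution, and let $v$ be the solution of \eqref{scheme} with the same initial data. Then $z-v$ starts from rest and is driven by the force $-\xi\dot z_n$. By (i),
\[
E_h(0)\lesssim_K\int_0^1\dot v_n^2\,dt\lesssim_K(1+\xi)^2\int_0^1\dot z_n^2\,dt=\frac{(1+\xi)^2}\xi\big(E_h(0)-E_h(1)\big).
\]
Iteration gives (iii).

For the last assertion, define $v$ in the same way. The energy of $z-v$ at time $t$ equals $-\xi\int_0^t\dot z_n(\dot z_n-\dot v_n)$ and is nonnegative. Hence $\int_0^t\dot z_n^2\le\int_0^t\dot v_n^2$. If $v$ is a mode with the largest $I_k$, then $E_h(0)-E_h(t)\le2\xi tE_h(0)/\max_kI_k$, and \eqref{maxI} finishes the proof.
\end{proof}

\section{Lower Bounds for the Order-reduced Model}

We now turn to the shear term of \cite{OA}, where $m=1$ and the constants $B,C,P$ are scalars. Let $\fk_0$ be the form $\fk$ for $\bB=0$, and put $d(z):=\big(\frac12(z_{j+1}-z_{j-1})\big)_{j=1}^{n-1}$. The discrete energy of \cite[Section 4]{OA} is
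\begin{equation}\label{EOA}
E_h=\frac h2\Big[\fm(\dot z)+h^{-4}\big(\fk_0(z)+\fv(z)\big)\Big],\qquad \fv(z)=h^2B^2\langle\mathbf J_hd(z),d(z)\rangle,
\end{equation}
with $(\theta,\mu)=(\frac14,\frac12)$. Here $\mathbf J_h=(C\mathbf A_h+P\mathbf M)^{-1}\mathbf A_h$, where $\mathbf A_h$ and $\mathbf M$ are commuting positive definite matrices. Thus $0\le\mathbf J_h\le1/C$, and
\begin{equation}\label{v}
0\le\fv(z)\le\tau h^2|d(z)|^2 .
\end{equation}
By the \emph{energy-conserving form} of the model we mean the system generated by \eqref{EOA}:
\begin{equation}\label{OAmodel}
\fm(\ddot z,\zeta)+h^{-4}(\fk_0+\fv)(z,\zeta)=0\qquad(\zeta\in Z).
\end{equation}
The difference equations printed in \cite{OA} differ from \eqref{OAmodel} by end terms in the shear coupling. Our statements concern \eqref{OAmodel}. In this section $\Ob$ and $\Di$ refer to this system, for which \eqref{onemode} remains valid.

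\begin{theorem}\label{orfd}
Let $\mu=\frac12$ and $T>0$, and let $\fv$ be any quadratic form satisfying \eqref{v}.
\begin{enumerate}
\item[(i)] For $0\le\theta\le\frac14$,
\[
\Ob(T)\lesssim_{T,\tau}\frac{h^2}{h^2+(1-4\theta)^3}.
\]
So, for fixed $\tau$, uniform observability requires $\frac14-\theta=O(h^{2/3})$.
\item[(ii)] For $\theta=\frac14$, the largest frequency is $\gtrsim h^{-3}$, and $\Di(T)\gtrsim Th^{-2}/(1+\tau h^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The test vector $z_j=j(j+1)/2$ has $\fk_0=n$, $\fv\le\tau n$ and $\fm\gtrsim n^5$. So the least eigenvalue is $\lesssim(1+\tau)h^4$. Summing second differences twice gives $z_n^2\le n^3\fk_0(z)$ on $Z$. Hence the first eigenvector has $I\gtrsim1/(1+\tau)$, and $\Ob(T)\lesssim_{T,\tau}1$. We may therefore assume that $\eps^3/h^2$ exceeds a large absolute constant.

Consider the unperturbed system, with $\fv=0$. It is \eqref{scheme} with $\bB=0$, and $\beta=\frac12-\mu_0(\eps)\asymp\eps$. By Lemma \ref{below}, all its modal masses are $\gtrsim\eps$. By \eqref{riesz}, its solutions $v$ satisfy
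\begin{equation}\label{adm0}
\|\dot v_n\|_{L^2(0,T)}^2\lesssim_T\eps^{-1}E_h .
\end{equation}
Let $z^*$ be its $(n-1)$st eigenvector, with $z_n^*=1$ and frequency $\omega$. Its parameter satisfies $c\asymp h$, $\sigma\asymp1$ and $1-\theta\sigma\le\eps+c^2\lesssim\eps$. Together with Lemma \ref{tip}(i), this gives
\begin{equation}\label{star}
I(z^*)\gtrsim\eps^3/h^2,\qquad |d(z^*)|\lesssim\sqrt n,\qquad h^2\omega\gtrsim\eps^{-1/2}.
\end{equation}
Each entry of $d(\zeta)$ is the difference of two consecutive averages $(\zeta_j+\zeta_{j+1})/2$. Since $\mu=\frac12$, it follows that
\begin{equation}\label{dual}
|d(\zeta)|\le2\,\fm(\zeta)^{1/2},\qquad |\fv(y,\zeta)|\le2\tau h^2|d(y)|\,\fm(\zeta)^{1/2}.
\end{equation}

Let $y$ solve \eqref{OAmodel} with $y(0)=0$ and $\dot y(0)=z^*$. Then $z:=\dot y$ solves \eqref{OAmodel} with data $(z^*,0)$, and its energy is at least $\frac12\omega^2I(z^*)$. The difference $r:=y-\omega^{-1}\sin(\omega t)z^*$ has zero data and solves \eqref{OAmodel} with the right side $-h^{-4}\omega^{-1}\sin(\omega t)\,\fv(z^*,\zeta)$. The energy inequality, \eqref{dual} and \eqref{star} give $\fm(\dot r)^{1/2}\lesssim T\tau\sqrt n$ on $[0,T]$. Hence
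\[
|d(z(t))|\lesssim(1+T\tau)\sqrt n\qquad(0\le t\le T).
\]
Next, $\varrho:=z-\cos(\omega t)z^*$ has zero data and solves the \emph{unperturbed} system with the right side $-h^{-4}\fv(z(t),\zeta)$. By \eqref{dual}, this right side equals $\fm(g(t),\zeta)$ for a vector $g(t)$ with $h\,\fm(g(t))\lesssim_{T,\tau}h^{-4}$. Duhamel's formula, Minkowski's inequality, \eqref{adm0} and \eqref{star} give
\[
\|\dot\varrho_n\|_{L^2(0,T)}\lesssim_{T,\tau}\eps^{-1/2}h^{-2}\lesssim\omega .
\]
Thus $\int_0^T\dot z_n^2\,dt\lesssim_{T,\tau}\omega^2$, and $\Ob(T)\lesssim_{T,\tau}1/I(z^*)\lesssim h^2/\eps^3$.

(ii) Now $\fm(z)$ is the sum of the squares of the averages $(z_i+z_{i+1})/2$, and $z_j$ is twice an alternating sum of $j$ of these averages. So $\sup_zz_j^2/\fm(z)=4j$. The vector $z^\sharp_j:=(-1)^{n-j}j$ satisfies
\[
\fm(z^\sharp,\zeta)=\zeta_n/4,\qquad \fm(z^\sharp)=n/4,\qquad \fk_0(z^\sharp)\ge\sum_{j=1}^{n-1}(4j)^2\gtrsim n^3 .
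\]
Hence the largest eigenvalue is $\gtrsim n^2$, and the largest frequency is $\gtrsim h^{-3}$.

Let $z^k$ be $\fm$-orthonormal eigenvectors of \eqref{OAmodel}, with eigenvalues $\lambda_k$. Then $\sum_k(z_j^k)^2=4j$. Since $(\fk_0+\fv)(z)\le(16+\tau h^2)\sum_jz_j^2$, we get $\sum_k\lambda_k\lesssim(1+\tau h^2)n^2$. On the other hand, $z^\sharp=\frac14\sum_kz_n^kz^k$, so
\[
n^3\lesssim(\fk_0+\fv)(z^\sharp)=\frac1{16}\sum_k\lambda_k(z_n^k)^2 .
\]
Therefore some $k$ has $1/I(z^k)=n(z_n^k)^2\gtrsim n^2/(1+\tau h^2)$, and \eqref{onemode} concludes the proof.
\end{proof}

\section{Conclusions and Future Directions}

Among the schemes \eqref{scheme}--\eqref{adm} with fixed weights and materials, there are exactly two ways to make the tip sensor uniform in $h$. One may average fully, or one may give the tip its critical inertia. Theorem \ref{main} measures the loss caused by any departure from these choices. The second choice allows a diagonal mass matrix, keeps the direct inequality, and needs neither a long observation time nor a condition on the materials.

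Some questions remain open here. For the nodal shear term of \cite{OA} we proved only that $\frac14-\theta=O(h^{2/3})$ is necessary. Sufficiency was proved for the staggered shear term, which includes the case $\bB=0$. We did not estimate how $k_T$ behaves as $T\to0$. Finally, the proofs use constant coefficients and a uniform mesh. If the coefficients vary, the top of the band varies along the beam, and we do not expect one boundary parameter to be enough in general.

\end{document}
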